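# A verification theorem with an exact existence criterion for optimal stopping problems with expectation constraints

Claude

*Autonomous unpublished manuscript*

A nondegenerate diffusion with Lipschitz coefficients is to be stopped under one constraint on the expected cost. The cost rate is continuous and positive, the total cost diverges, and the payoff is continuous and uniformly integrable up to stopping times of finite expected cost. We determine all budgets for which a non-randomized optimal stopping time exists. For the equality constraint, the positive ones form an interval, possibly empty, and we construct an optimal rule for each of them. The lower end of the interval is zero outside a polar set of starting points, and exceptions occur in every dimension $n\ge2$. We deduce a verification theorem for viscosity solutions that are concave in the budget. It does not assume that the feedback equation can be solved, and its conditions are necessary as well as sufficient.

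## Introduction

Let $X$ be a diffusion in $\mathbb R^n$ with generator $\mathcal L$ and diffusion matrix $\sigma$, driven by a Brownian motion $W$. Stopping at time $\tau$ pays $f(X_\tau)$ and costs $H_\tau=\int_0^\tau h(X_s)\,ds$. Given a budget $T\ge0$, the task is to

$$\text{maximize } E_x[f(X_\tau)]\quad\text{subject to } E_x[H_\tau]\le T \tag{0.1}$$

over the stopping times of the filtration of $W$. We write $V(T,x)$ for the value of (0.1), and $U(T,x)$ for the value under the constraint $E_x[H_\tau]=T$.

Ankirchner, Klein and Kruse [2] associate with $U$ the dynamic programming equation (DPE)

$$h\,u_T-\mathcal Lu+\frac{|\sigma^\top\nabla_xu_T|^2}{2u_{TT}}=0,\qquad u(0,\cdot)=f. \tag{0.2}$$

Their verification theorem [2, Theorem 5.1] starts from a $\mathcal C^2$ solution $u$ that is concave in $T$. Besides growth and moment conditions, it requires a solution of the feedback equation

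$$dM_t=-\mathbb 1_{\{M_t>H_t\}}\Big(\mathbb 1_{\{u_{TT}<0\}}\frac{\sigma^\top\nabla_xu_T}{u_{TT}}\Big)(M_t-H_t,X_t)\cdot dW_t,\qquad M_0=T. \tag{0.3}$$

The optimal rule then stops when $M$ meets $H$. Thus the existence of an optimal rule is in effect a hypothesis. It is a hard one to check, because the coefficient in (0.3) need not be Lipschitz continuous and can blow up near the zeros of $u_{TT}$.

We remove this hypothesis and decide when an optimal stopping time exists. Throughout, $X$ is nondegenerate with Lipschitz coefficients, $f$ and $h>0$ are continuous, $H_\infty=\infty$, and $f(X)$ is uniformly integrable up to every stopping time of finite expected cost. Let $\Lambda(y)=U_T(0+,y)$ be the marginal value of the first unit of budget. We prove the following.

* An optimal stopping time for $U(T,x)$, $T>0$, exists if and only if $\gamma(x)\le T\le\Gamma(x)$. Here $\gamma(x)$ is the expected cost up to the first positive time at which $\Lambda(X_t)\le\Lambda(x)$. The bound $\Gamma(x)$ is the expected cost up to another explicit stopping time, and it is infinite unless $U(\cdot,x)$ is eventually affine. We describe all optimal stopping times and construct one.
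* The set $\{\gamma>0\}$ is empty for $n=1$ and polar for $n\ge2$. Consequently, for bounded $f$, problem (0.1) has a solution for every budget and every starting point outside a polar set. For Brownian motion, the exceptional set can contain any prescribed compact polar set.
* A viscosity solution $u$ of the DPE that is concave in $T$ equals $U$ if and only if its conjugates satisfy a boundedness and uniform integrability condition. In that case $\gamma$, $\Gamma$ and the optimal rule are read off from $u$. If moreover $u$ is $\mathcal C^2$ with $u_{TT}<0$, then (0.3) has an explicit solution.

The hypothesis on (0.3) cannot simply be deleted. We exhibit a bounded real analytic solution of (0.2) and a starting point from which no positive budget admits an optimal stopping time.

Several ingredients come from earlier work. Lagrange multipliers were applied to constrained stopping by Kennedy [15]; see also [2, Section 6] and the duality theorem of Pfeiffer, Tan and Zhou [20]. The function $\Lambda$ is an index in the sense of Gittins [12], and the solution of a family of stopping problems by level passage times of one process is explained in Bank and Föllmer [3]. Conjugation in the constraint variable is used for a related equation by Bouchard, Elie and Touzi [7]. That polar sets can obstruct non-randomized stopping is familiar from Skorokhod embedding; see Falkner and Fitzsimmons [9]. Our polarity statement rests on a theorem of Král and Netuka [16].

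Apart from [2], the closest results are the following. Miller [18] derives the DPE independently and studies uniqueness of viscosity solutions for one-dimensional Brownian motion. Bayraktar and Yao prove dynamic programming principles [4, 5] and a viscosity property of the value function [4]. In dimension one, Ankirchner, Kazi-Tani, Klein and Kruse [1] reduce the problem to an optimization over laws with three atoms. We know of no earlier necessary and sufficient criterion for the existence of a non-randomized optimizer in arbitrary dimension. That criterion and the resulting treatment of (0.3) are the main contribution of this article. Numbered statements of [2] are quoted from the preprint version.

Section 1 fixes the setting. Section 2 describes all solutions of the Lagrangian problems, and Section 3 derives the existence criterion. Section 4 studies conjugates of solutions of the DPE, in preparation for the verification theorem of Section 5. The examples in Section 6 show that the conditions are sharp.

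## 1 The constrained stopping problems

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. All stopping times refer to this filtration, and $\inf\emptyset=\infty$. The state process solves

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\mathbb R^n,$$

where $\mu$ and $\sigma$ are Lipschitz continuous and $\sigma\sigma^\top$ is positive definite at every point. We write $E_x$ when the starting point needs to be shown. The functions $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to(0,\infty)$ are continuous.

Put $c(\tau)=E_x[H_\tau]$, and let $\mathcal T$ be the set of stopping times with $c(\tau)<\infty$. We say that a Borel function $v$ is *of class (D)* if, for every $x$ and every $\tau\in\mathcal T$, the family $\{v(X_\theta):\theta\le\tau\text{ a stopping time}\}$ is uniformly integrable.

**Standing Assumption.**

(**A**) For every starting point, $H_t\to\infty$ a.s. as $t\to\infty$.

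(**B**) The payoff $f$ is of class (D).

By (**A**), every $\tau\in\mathcal T$ is a.s. finite. Condition (**B**) holds if $f$ is bounded. By Doob's inequality it also holds if $X$ is a Brownian motion, $h=1$ and $f$ has at most quadratic growth.

For $\tau\in\mathcal T$ let $J(\tau)=E_x[f(X_\tau)]$, so that

$$U(T,x)=\sup\{J(\tau):c(\tau)=T\},\qquad V(T,x)=\sup\{J(\tau):c(\tau)\le T\}.$$

These sets are nonempty, since one may stop when $H$ reaches $T$. We repeatedly use the following consequence of (**B**):

$$\tau_k\to\tau\text{ a.s. and }\tau_k\le\bar\tau\in\mathcal T\quad\Longrightarrow\quad c(\tau_k)\to c(\tau),\quad J(\tau_k)\to J(\tau). \tag{1.1}$$

Let $\rho_G$ be the exit time of $X$ from an open set $G$, and let $\rho_k$ be the exit time from $B_k=\{|y|<k\}$. For bounded $G$ we have $\sup_yE_y[\rho_G]<\infty$, and hence $\rho_G\in\mathcal T$. We use five known results.

**(P1)** *Dirichlet problem and Harnack inequality* [11, Chapters 6 and 9]. Let $B$ be a ball, $\psi\in\mathcal C(\partial B)$, and let $r$ be smooth on $\mathbb R^n$. Then $v(y)=E_y[\psi(X_{\rho_B})+\int_0^{\rho_B}r(X_t)\,dt]$ belongs to $\mathcal C^2(B)\cap\mathcal C(\bar B)$ and solves $\mathcal Lv=-r$ with boundary values $\psi$. For each compact $K\subset B$ there is a constant $C$ such that $E_y[\psi(X_{\rho_B})]\le CE_z[\psi(X_{\rho_B})]$ for all $y,z\in K$ and all $\psi\ge0$.

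**(P2)** *Superharmonic functions* [8, Chapters 12 and 13], [17]. For $\lambda\in\mathbb R$, an open set $G$ and $v\in\mathcal C(G)$, the following are equivalent:

* $v(y)\ge E_y[v(X_{\rho_B})-\lambda H_{\rho_B}]$ for every ball $B$ with $\bar B\subset G$ and every $y\in B$;
* $\mathcal L\varphi(y)\le\lambda h(y)$ whenever $\varphi\in\mathcal C^2$ and $v-\varphi$ has a local minimum at $y\in G$;
* $v(X)-\lambda H$, started in $G'$ and stopped at $\rho_{G'}$, is a supermartingale for every bounded open $G'$ with closure in $G$.

We then call $v$ *$\lambda$-superharmonic* in $G$. We call $v$ *$\lambda$-subharmonic* if $-v$ is $(-\lambda)$-superharmonic, and *$\lambda$-harmonic* if it is both. Suppose that $v$ is continuous on $\bar G$ and $\lambda$-harmonic in $G$. By exhausting $G$, one sees that $v(X)-\lambda H$ stopped at $\rho_G\wedge\rho_k$ is a uniformly integrable martingale.

**(P3)** *Stopping in a ball* [6, Chapter 3], [19, Chapter I]. The function

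$$v_k(y)=\sup_{\tau\le\rho_k}E_y[f(X_\tau)-\lambda H_\tau],\qquad y\in\bar B_k,$$

is continuous, $\lambda$-superharmonic in $B_k$, and $\lambda$-harmonic in $\{v_k>f\}$. The entry time $\xi_k\le\rho_k$ into $\{v_k=f\}$ is optimal.

**(P4)** *Regular points* [13, Chapter VII], [14]. A point $y$ is regular for a Borel set $S$ if $\inf\{t>0:X_t\in S\}=0$ a.s. when $X_0=y$. For $n=1$, every point of $S$ is regular for $S$. For $n\ge2$, the process $X$ has the same regular points and the same polar sets as Brownian motion; a polar set is a.s. not visited at positive times. In particular, by Kellogg's theorem, the points of a closed set that are not regular for it form a polar set.

**(P5)** *Strict fine minima* [16]; see [10] for a probabilistic proof. Let $n\ge2$ and let $g:\mathbb R^n\to\mathbb R$ be Borel measurable. The points $x$ that are not regular, for Brownian motion, for the set $\{y\ne x:g(y)\le g(x)\}$ form a polar set.

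Concavity of $U$ holds without external randomization.

**Lemma 1.1.** *For every $x$, the function $U(\cdot,x)$ is finite, concave and continuous on $\mathbb R_+$, and $U(0,x)=f(x)$.*

*Proof.* Let $\tau_0,\tau_1\in\mathcal T$ have positive costs. Since $\mathcal F_0$ is trivial, $\theta=\tau_0\wedge\tau_1$ is a.s. positive. The $\sigma$-field $\mathcal F_\theta$ has no atoms. Indeed, if $F\in\mathcal F_\theta$ has positive probability, then so does $F\cap\{\theta>t\}$ for some $t>0$. The events $F\cap\{\theta>t,\,W^1_t\le a\}$ belong to $\mathcal F_\theta$, and their probability is continuous in $a$.

Let $p\in[0,1]$. Lyapunov's convexity theorem gives $F\in\mathcal F_\theta$ with $E[\mathbb 1_FY]=pE[Y]$ for each of the four variables $Y=H_{\tau_i},f(X_{\tau_i})$, $i=0,1$. The stopping time $\tau=\tau_1\mathbb 1_F+\tau_0\mathbb 1_{F^c}$ satisfies

$$c(\tau)=pc(\tau_1)+(1-p)c(\tau_0),\qquad J(\tau)=pJ(\tau_1)+(1-p)J(\tau_0).$$

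Hence $U(\cdot,x):(0,\infty)\to(-\infty,\infty]$ is concave.

If $\sum_kc(\tau_k)<\infty$, then $\sup_k\tau_k\in\mathcal T$ and $\tau_k\to0$ a.s. So $J(\tau_k)\to f(x)$ by (1.1). Passing to subsequences shows that $U(T,x)\to f(x)=U(0,x)$ as $T\downarrow0$. Being concave and finite near $0$, the function $U(\cdot,x)$ is finite and continuous everywhere. □

## 2 The Lagrangian problems are solved by level passage times

For $\lambda\in\mathbb R$ put $J_\lambda=J-\lambda c$ and

$$w_\lambda(x)=\sup_{\tau\in\mathcal T}J_\lambda(\tau)=\sup_{T\ge0}\big(U(T,x)-\lambda T\big).$$

A stopping time attaining the first supremum is called *$\lambda$-optimal*. Let $I_\lambda(x)$ be the interval of budgets attaining the second. Adding the two optimality inequalities gives

$$\nu<\lambda,\quad T\in I_\lambda(x),\quad T'\in I_\nu(x)\quad\Longrightarrow\quad T\le T'. \tag{2.1}$$

To meet a prescribed budget we need to know all $\lambda$-optimal stopping times.

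### 2.1 The index

**Lemma 2.1.** *Either $w_\lambda\equiv\infty$, or $w_\lambda$ is finite, continuous, $\lambda$-superharmonic in $\mathbb R^n$ and $\lambda$-harmonic in $\{w_\lambda>f\}$.*

*Proof.* By (1.1), the functions $v_k$ of (P3) increase to $w_\lambda$. Suppose that $w_\lambda(x_0)<\infty$. Take a compact set $K\ni x_0$, a ball $B\supset K$, and $k\le l$ with $\bar B\subset B_k$.

We stop at $\xi_l\wedge\rho_B$ and use the martingale property for $v_l$ and the supermartingale property for $v_k$. Since $v_l-v_k$ vanishes on $\bar B\cap\{v_l=f\}$, we obtain for $y\in K$

$$0\le(v_l-v_k)(y)\le E_y[(v_l-v_k)(X_{\rho_B})]\le C\,E_{x_0}[(v_l-v_k)(X_{\rho_B})].$$

The last step is Harnack's inequality. The sequence $E_{x_0}[v_l(X_{\rho_B})]$ is nondecreasing and bounded above by $w_\lambda(x_0)+\lambda E_{x_0}[H_{\rho_B}]$. Therefore $v_k\to w_\lambda$ uniformly on $K$.

The mean value inequalities of (P2) pass to locally uniform limits. So do the mean value equalities, because a closed ball in $\{w_\lambda>f\}$ lies in $\{v_k>f\}$ for large $k$. □

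By Lemma 2.1, the *critical slope*

$$\lambda_*=\lim_{T\to\infty}\frac{U(T,x)}T=\inf\{\lambda:w_\lambda(x)<\infty\}$$

does not depend on $x$. It is finite, by Lemma 1.1 applied to $f$ and to $-f$. Since $w_\lambda\uparrow w_{\lambda_*}$ as $\lambda\downarrow\lambda_*$, concave duality gives

$$U(T,x)=\inf_{\lambda>\lambda_*}\big(w_\lambda(x)+\lambda T\big). \tag{2.2}$$

Define the *index* and its level sets by

$$\Lambda(y)=\sup_{T>0}\frac{U(T,y)-f(y)}T\in[\lambda_*,\infty],\qquad S_\lambda=\{\Lambda\le\lambda\}=\{w_\lambda=f\}.$$

Each $S_\lambda$ is closed by Lemma 2.1, so $\Lambda$ is lower semicontinuous. For a stopping time $\theta$ let

$$D_\lambda(\theta)=\inf\{t\ge\theta:X_t\in S_\lambda\},\qquad D_\lambda=D_\lambda(0).$$

The closed sets $S_\nu$ decrease to $S_\lambda$ as $\nu\downarrow\lambda$, and $X$ has continuous paths. Hence

$$D_\nu\uparrow D_\lambda\quad\text{as }\nu\downarrow\lambda. \tag{2.3}$$

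**Lemma 2.2.** *Let $w_\lambda$ be finite and put $Z=w_\lambda(X)-\lambda H$. For stopping times $\theta\le\tau\in\mathcal T$, the variables $Z_\theta$ and $Z_\tau$ are integrable, and*

$$J_\lambda(\tau)\le E[Z_\tau]\le E[Z_\theta]\le w_\lambda(x). \tag{2.4}$$

*If $\tau$ is $\lambda$-optimal, then $X_\tau\in S_\lambda$ a.s., and every $\theta\le\tau$ with $X_\theta\in S_\lambda$ a.s. is $\lambda$-optimal. The maximum of two $\lambda$-optimal stopping times is $\lambda$-optimal.*

*Proof.* For $k\ge j$, optional sampling gives

$$E[\mathbb 1_{\{\theta\le\rho_j\}}Z_{\tau\wedge\rho_k}]\le E[\mathbb 1_{\{\theta\le\rho_j\}}Z_\theta].$$

We have $Z\ge f(X)-\lambda H$, and this lower bound is uniformly integrable up to $\tau$. So Fatou's lemma applies as $k\to\infty$. The case $\theta=0$ shows that $Z_\tau$ is integrable with $E[Z_\tau]\le w_\lambda(x)$, for every $\tau\in\mathcal T$. Letting $j\to\infty$ then proves (2.4).

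The next two assertions follow from the cases of equality in (2.4). The last one follows from $J_\lambda(\tau\vee\tau')+J_\lambda(\tau\wedge\tau')=J_\lambda(\tau)+J_\lambda(\tau')$. □

### 2.2 Multipliers above the critical slope

For $\lambda>\lambda_*$ define the strict passage time

$$R_\lambda=\inf\{t\ge0:\Lambda(X_t)<\lambda\}=\lim_{\nu\uparrow\lambda}D_\nu .$$

**Proposition 2.3.** *Let $\lambda>\lambda_*$.*

1. *Both $D_\lambda$ and $R_\lambda$ belong to $\mathcal T$ and are $\lambda$-optimal, and $I_\lambda(x)=[c(D_\lambda),c(R_\lambda)]$.*
2. *A stopping time $\tau\in\mathcal T$ is $\lambda$-optimal if and only if $X_\tau\in S_\lambda$ and $\tau\le R_\lambda$ a.s.*
3. *For $\tau\in\mathcal T$ we have $D_\lambda(\tau)\in\mathcal T$ and $J_\lambda(D_\lambda(\tau))=E[Z_\tau]$. Moreover, $w_\lambda$ is of class (D).*

*Proof.* 1. Fix $\nu\in(\lambda_*,\lambda)$. The times $\xi_k$ of (P3) increase to some $\xi\le D_\lambda$, and

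$$(\lambda-\nu)c(\xi_k)=J_\nu(\xi_k)-v_k(x)\le w_\nu(x)-f(x).$$

Thus $\xi\in\mathcal T$, and (1.1) gives $J_\lambda(\xi)=\lim_kv_k(x)=w_\lambda(x)$. Lemma 2.2 shows that $X_\xi\in S_\lambda$, so $\xi=D_\lambda$.

The convex function $\nu\mapsto w_\nu(x)$ is continuous on $(\lambda_*,\infty)$. Letting $\nu\uparrow\lambda$ in $J_\nu(D_\nu)=w_\nu(x)$ and using (1.1) shows that $R_\lambda$ is $\lambda$-optimal. Hence $[c(D_\lambda),c(R_\lambda)]\subseteq I_\lambda(x)$.

Conversely, let $T\in I_\lambda(x)$. By (2.1), $c(D_{\nu'})\le T\le c(D_\nu)$ whenever $\lambda_*<\nu<\lambda<\nu'$. Let $\nu,\nu'\to\lambda$ and use (2.3).

2. Sufficiency follows from part 1 and Lemma 2.2. If $\tau$ is $\lambda$-optimal, then $X_\tau\in S_\lambda$ and $\tau\vee R_\lambda$ is $\lambda$-optimal. Therefore $c(\tau\vee R_\lambda)\le c(R_\lambda)$. Since $h>0$, this forces $\tau\le R_\lambda$.

3. For $\lambda_*<\nu<\lambda$, optimality of $D_\lambda$ and $D_\nu$ gives

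$$E_y[H_{D_\lambda}]\le\frac{w_\nu(y)-w_\lambda(y)}{\lambda-\nu}\le E_y[H_{D_\nu}]. \tag{2.5}$$

At $y=X_\tau$ the middle term is integrable, by Lemma 2.2. The strong Markov property therefore yields $D_\lambda(\tau)\in\mathcal T$. For $\theta\le\tau$ it also yields

$$Z_\theta=E\big[f(X_{D_\lambda(\theta)})-\lambda H_{D_\lambda(\theta)}\,\big|\,\mathcal F_\theta\big].$$

The variables under the conditional expectation form a uniformly integrable family, because $D_\lambda(\theta)\le D_\lambda(\tau)$. Hence so do the variables $w_\lambda(X_\theta)=Z_\theta+\lambda H_\theta$. □

### 2.3 The critical multiplier

We abbreviate the subscript $\lambda_*$ by $*$ and put $T_*(y)=E_y[H_{D_*}]\in[0,\infty]$.

**Lemma 2.4.** *The function $T_*$ is lower semicontinuous, and $I_*(x)=[T_*(x),\infty)$. In particular,*

$$T_*(x)=\inf\{T\ge0:U(\cdot,x)\text{ is affine on }[T,\infty)\}.$$

*If $T_*(x)<\infty$, then $w_*$ is finite and $D_*$ is $\lambda_*$-optimal at $x$.*

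*Proof.* By (2.3) and (2.5), $T_*$ is the supremum of the continuous functions $(w_\nu-w_\lambda)/(\lambda-\nu)$ over $\lambda_*<\nu<\lambda$. By (2.1) and (2.3), every $T\in I_*(x)$ satisfies $T\ge T_*(x)$.

Suppose that $T_*(x)<\infty$. Letting $\lambda\downarrow\lambda_*$ in $J_\lambda(D_\lambda)=w_\lambda(x)$ and using (1.1) gives $J_*(D_*)=w_*(x)$. So $T_*(x)\in I_*(x)$. The function $T\mapsto U(T,x)-\lambda_*T$ is nondecreasing, so all larger budgets belong to $I_*(x)$ too. □

Assume that $T_*(x)<\infty$. Write $Z=w_*(X)-\lambda_*H=N-A$, where $N$ is a continuous local martingale and $A$ is continuous and nondecreasing with $A_0=0$. Define

$$\eta=\inf\{t\ge0:A_t>0\},\qquad\zeta_k=\inf\{t\ge0:T_*(X_t)>k\},\qquad\zeta=\lim_{k\to\infty}\zeta_k,$$

and, for integers $k>T_*(x)\vee|x|$,

$$R_*=\eta\wedge\zeta,\qquad R_*^k=D_*(\eta\wedge\zeta_k\wedge\rho_k).$$

Waiting beyond $\eta$ loses value. Waiting beyond $\zeta$ makes the return to $S_*$ infinitely expensive.

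**Proposition 2.5.** *Let $T_*(x)<\infty$. The times $R_*^k$ are $\lambda_*$-optimal and increase to $R_*$. A stopping time $\tau\in\mathcal T$ is $\lambda_*$-optimal if and only if $X_\tau\in S_*$ and $\tau\le R_*$ a.s.*

*Proof.* Let $\tau$ be $\lambda_*$-optimal. Then $X_\tau\in S_*$, and (2.4) gives

$$E[A_{\tau\wedge\rho_k}]=w_*(x)-E[Z_{\tau\wedge\rho_k}]=0.$$

Hence $\tau\le\eta$. Next consider the continuous martingale $M_t=E[H_\tau\,|\,\mathcal F_t]$. On $\{t\le\tau\}$ we have $D_*(t)\le\tau$, so the Markov property gives $T_*(X_t)\le M_t$ a.s. on this event. This holds simultaneously for all rational $t$, and then for all $t<\tau$ by lower semicontinuity. Thus $T_*(X)$ is a.s. bounded on $[0,\tau)$, which gives $\tau\le\zeta$.

Now put $\theta_k=\eta\wedge\zeta_k\wedge\rho_k$. The closed set $\{T_*\le k\}$ contains $x$ and contains $X_t$ for $t<\zeta_k$. It therefore contains $X_{\theta_k}$. The strong Markov property and Lemma 2.4 give

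$$c(R_*^k)\le c(\rho_k)+k<\infty,\qquad J_*(R_*^k)=E[Z_{\theta_k}]=w_*(x).$$

So $R_*^k$ is $\lambda_*$-optimal. By the first paragraph, $\theta_k\le R_*^k\le R_*$, and hence $R_*^k\uparrow R_*$.

Finally, let $\tau\in\mathcal T$ satisfy $X_\tau\in S_*$ and $\tau\le R_*$. The times $\tau\wedge R_*^k$ are $\lambda_*$-optimal by Lemma 2.2, and they increase to $\tau$. By (1.1), $\tau$ is $\lambda_*$-optimal. □

## 3 The budgets with an optimal stopping time form an interval

We return to the constrained problems. Put

$$\kappa=\inf\{t>0:\Lambda(X_t)\le\Lambda(x)\},\qquad\gamma(x)=c(\kappa),\qquad\Gamma(x)=\begin{cases}c(R_*),&T_*(x)<\infty,\\ \infty,&T_*(x)=\infty.\end{cases}$$

Lemma 2.4 and Proposition 2.5 show that $\Gamma\ge T_*$. The results of this section use only the assumptions of Section 1. In particular, $U$ need not solve the DPE.

**Theorem 3.1.** *Let $T>0$, and let $\lambda$ be a supergradient of $U(\cdot,x)$ at $T$.*

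1. *A stopping time $\tau$ with $c(\tau)=T$ is optimal for $U(T,x)$ if and only if $\Lambda(X_\tau)\le\lambda$ and $\tau\le R_\lambda$ a.s.*
2. *An optimal stopping time for $U(T,x)$ exists if and only if*
$$\gamma(x)\le T\le\Gamma(x). \tag{3.1}$$
3. *Assume (3.1). If $c(R_\lambda)<\infty$, which is always the case for $\lambda>\lambda_*$, let $\bar R=R_\lambda$. Otherwise let $\bar R=R_*^k$, with $k$ so large that $c(R_*^k)\ge T$. Then there is an $s\in[0,\infty]$ for which*
$$\tau_s=\bar R\wedge\inf\{t>s:\Lambda(X_t)\le\lambda\} \tag{3.2}$$
*has cost $T$, and this stopping time is optimal.*

*Proof.* We have $T\in I_\lambda(x)$. Hence $\lambda\ge\lambda_*$, and $T_*(x)\le T$ if $\lambda=\lambda_*$. So $R_\lambda$ is defined in both cases, and $c(D_\lambda)\le T$. A stopping time of cost $T$ is optimal for $U(T,x)$ exactly when it is $\lambda$-optimal. Part 1 thus follows from Propositions 2.3 and 2.5. Note also that $\lambda\le\Lambda(x)$ by concavity, and that

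$$T\le c(R_\lambda)\le T_*(x)\le\Gamma(x)\qquad\text{if }\lambda>\lambda_*. \tag{3.3}$$

*Necessity of (3.1).* Let $\tau$ be optimal. Since $c(\tau)>0$ and $\mathcal F_0$ is trivial, $\tau>0$ a.s. Moreover, $\Lambda(X_\tau)\le\lambda\le\Lambda(x)$. Hence $\tau\ge\kappa$ and $T\ge\gamma(x)$. The upper bound follows from (3.3) if $\lambda>\lambda_*$, and from $\tau\le R_*$ if $\lambda=\lambda_*$.

*Sufficiency and part 3.* The time $\bar R$ is $\lambda$-optimal by Propositions 2.3 and 2.5; for $\bar R=R_*$ we also use (1.1). It satisfies $c(\bar R)\ge T$ by (3.3), by (3.1), or by the choice of $k$.

Put $\vartheta_s=\inf\{t>s:X_t\in S_\lambda\}$. Since $S_\lambda$ is closed, $X_{\tau_s}\in S_\lambda$. Every $\tau_s$ is therefore $\lambda$-optimal by Lemma 2.2, and it remains to match the budget.

We claim that $s\mapsto c(\tau_s)$ is continuous on $[0,\infty]$. The map $s\mapsto\vartheta_s$ is nondecreasing and right-continuous, and it tends to $\infty$. Its left limit at $s\in(0,\infty)$ is $D_\lambda(s)$, because $S_\lambda$ is closed. By the Markov property and (P4),

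$$P[D_\lambda(s)\ne\vartheta_s]\le P[X_s\in S_\lambda\text{ and }X_s\text{ is not regular for }S_\lambda]=0.$$

The claim follows by dominated convergence.

We have $c(\tau_\infty)=c(\bar R)\ge T$. If $x\notin S_\lambda$, then $\vartheta_0=D_\lambda$ and $c(\tau_0)\le c(D_\lambda)\le T$. If $x\in S_\lambda$, then $\lambda=\Lambda(x)$, so that $\vartheta_0=\kappa$ and $c(\tau_0)\le\gamma(x)\le T$. The intermediate value theorem now provides $s$. □

The lower bound in (3.1) matters only on a very small set of starting points.

**Proposition 3.2.** *We have $\gamma(x)=0$ if and only if $x$ is regular for $\{\Lambda\le\Lambda(x)\}$. The set $\{\gamma>0\}$ is empty if $n=1$ and polar if $n\ge2$.*

*Proof.* Since $h>0$, the equality $\gamma(x)=0$ means that $\kappa=0$ a.s. This is the first claim. The case $n=1$ follows from (P4).

Let $n\ge2$ and $\gamma(x)>0$. By (P4), $x$ is not regular for $\{\Lambda\le\Lambda(x)\}$ for Brownian motion either. Now apply (P5) to the Borel function $\arctan\Lambda$, where $\arctan\infty=\pi/2$. □

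For the inequality constraint, let $\tilde T(x)$ be the smallest maximizer of $U(\cdot,x)$, with $\tilde T(x)=\infty$ if there is none.

**Corollary 3.3.** *Let $T>0$. Then $V(T,x)=U(T\wedge\tilde T(x),x)$.*

1. *If $T\ge\tilde T(x)$, then $\inf\{t\ge0:\Lambda(X_t)\le0\}$ is optimal for $V(T,x)$.*
2. *If $T<\tilde T(x)$, then $V(T,x)$ and $U(T,x)$ have the same optimal stopping times.*
3. *If $\lambda_*\le0$, in particular if $f$ is bounded, then (0.1) has a solution if and only if $T\ge\gamma(x)\wedge\tilde T(x)$. It thus has a solution for all budgets and all $x$ if $n=1$, and for all budgets and all $x$ outside a polar set if $n\ge2$.*

*Proof.* The concave function $U(\cdot,x)$ increases strictly up to $\tilde T(x)$ and does not increase afterwards. This gives the formula for $V$ and part 2.

If $\tilde T(x)<\infty$, then $\tilde T(x)=\min I_0(x)$. By Proposition 2.3 or Lemma 2.4, $D_0$ is $0$-optimal and has cost $\tilde T(x)$. This proves part 1.

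If $T<\tilde T(x)$, then every supergradient at $T$ is positive. For $\lambda_*\le0$, (3.3) then gives $T\le\Gamma(x)$. Part 3 now follows from parts 1 and 2, Theorem 3.1 and Proposition 3.2. □

## 4 Conjugates of solutions of the dynamic programming equation

To apply these results to a candidate function, we pass from the DPE to the Lagrangian problems. As in [2, Remark 4.4], we write (0.2) as $\mathcal Gu=0$, where

$$\mathcal G\Phi=h\Phi_T-\mathcal L\Phi-\sup_{a\in\mathbb R^d}\Big\{\frac{|a|^2}2\Phi_{TT}+a\cdot\sigma^\top\nabla_x\Phi_T\Big\}\in[-\infty,\infty).$$

**Definition 4.1.** A *solution of the DPE* is a function $u\in\mathcal C(\mathbb R_+\times\mathbb R^n)$ that is concave in $T$, satisfies $u(0,\cdot)=f$, and has the following property. Let $\Phi$ be $\mathcal C^2$ near a point $(T,x)$ with $T>0$. Then $\mathcal G\Phi(T,x)\ge0$ if $u-\Phi$ has a local minimum there, and $\mathcal G\Phi(T,x)\le0$ if $u-\Phi$ has a local maximum there.

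This is the viscosity formulation with the operator $\mathcal G$ itself, rather than its semicontinuous envelopes. It includes the classical solutions of [2, Theorem 5.1], because each fixed $a$ gives a degenerate elliptic operator.

For a solution $u$ put

$$\hat u_\lambda(y)=\sup_{T\ge0}\big(u(T,y)-\lambda T\big),\qquad\ell=\inf_{y\in\mathbb R^n}\lim_{T\to\infty}\frac{u(T,y)}T\in[-\infty,\infty).$$

**Proposition 4.2.** *Let $u$ be a solution of the DPE, and suppose that $\hat u_\lambda$ is finite and continuous.*

1. *The function $\hat u_\lambda$ is $\lambda$-superharmonic in $\mathbb R^n$.*
2. *Suppose that the supremum defining $\hat u_\lambda(y)$ is attained at some $T>0$. If $\varphi\in\mathcal C^2$ and $\hat u_\lambda-\varphi$ has a local maximum at $y$, then $\mathcal L\varphi(y)\ge\lambda h(y)$.*

*Proof.* 1. Write $p(T,y)=u(T,y)-\lambda T$, and fix a ball $B$ and $\varepsilon>0$. For each $z\in\partial B$ there is a $T_z>0$ with $p(T_z,\cdot)>\hat u_\lambda-\varepsilon$ near $z$. As $p$ is concave in $T$, a partition of unity gives a continuous $g_0:\partial B\to(0,\infty)$ with

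$$p(g_0(z),z)>\hat u_\lambda(z)-\varepsilon,\qquad z\in\partial B. \tag{4.1}$$

For $\delta\in(0,1]$ choose a smooth $r>0$ with $|r-h|\le\delta$ on $\bar B$. By (P1) there are $g,\varphi\in\mathcal C^2(B)\cap\mathcal C(\bar B)$ with

$$\mathcal Lg=-r,\quad\mathcal L\varphi=\lambda r+\varepsilon\quad\text{in }B,\qquad g=g_0,\quad\varphi=\hat u_\lambda-\varepsilon\quad\text{on }\partial B.$$

The values of $g$ lie in the interior of a compact interval $I\subset(0,\infty)$ that does not depend on $\delta$. By concavity and continuity, $p$ is Lipschitz in $T$ on $I\times\bar B$, with some constant $K$. Take $\delta$ so small that $(|\lambda|+2K)\delta<\varepsilon$.

We claim that $\psi(y)=p(g(y),y)-\varphi(y)$ is nonnegative on $\bar B$. Suppose that $\min\psi<0$. For $j\in\mathbb N$ let $(T_j,y_j)$ minimize $u-\Phi^j$ over $I\times\bar B$, where

$$\Phi^j(T,y)=\lambda T+\varphi(y)-j\,(T-g(y))^2.$$

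Comparison with the point $(g(y_j),y_j)$ gives $j|T_j-g(y_j)|\le K$. Comparison with the points $(g(y),y)$ then gives $\psi(y_j)\le\min\psi+K^2/j$. Since $\psi>0$ on $\partial B$ by (4.1), the point $(T_j,y_j)$ is interior for large $j$.

Put $q=2j(T_j-g(y_j))$, so that $|q|\le2K$, and choose $a=\sigma^\top\nabla g(y_j)$. At $(T_j,y_j)$ we have $\Phi^j_T=\lambda-q$ and

$$\mathcal L\Phi^j+\frac{|a|^2}2\Phi^j_{TT}+a\cdot\sigma^\top\nabla_x\Phi^j_T=\big(\mathcal L\varphi+q\mathcal Lg-j|a|^2\big)-j|a|^2+2j|a|^2=(\lambda-q)r+\varepsilon.$$

This leads to the contradiction $0\le\mathcal G\Phi^j\le(\lambda-q)(h-r)-\varepsilon<0$, and the claim is proved.

Consequently, for $y\in B$,

$$\hat u_\lambda(y)\ge\varphi(y)=E_y\Big[\hat u_\lambda(X_{\rho_B})-\varepsilon-\int_0^{\rho_B}\big(\lambda r(X_t)+\varepsilon\big)\,dt\Big].$$

Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$.

2. Put $\Phi(T',z)=\lambda T'+\varphi(z)$. Then $u-\Phi$ has a local maximum at $(T,y)$, and $\mathcal G\Phi=\lambda h-\mathcal L\varphi$. □

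## 5 Verification

The following condition takes the place of the growth, moment and feedback hypotheses of [2, Theorem 5.1].

(**C**) For every real $\lambda>\ell$, the function $\hat u_\lambda$ is locally bounded and of class (D).

Every bounded solution satisfies (**C**). For Brownian motion with $h=1$, it suffices that $u(T,y)\le\lambda T+C_\lambda(1+|y|^2)$ for every $\lambda>\ell$.

**Theorem 5.1.** *In the setting of Section 1, with continuous $f$ and $h$ and under (**A**) and (**B**), let $u$ be a solution of the DPE in the sense of Definition 4.1.*

1. *We have $u=U$ if and only if (**C**) holds.*

*Assume (**C**) from now on, so that*

$$\Lambda(y)=u_T(0+,y),\qquad T_*(y)=\inf\{T\ge0:u(\cdot,y)\text{ is affine on }[T,\infty)\}.$$

*Let $x\in\mathbb R^n$ and $T>0$, and recall that*

$$\kappa=\inf\{t>0:\Lambda(X_t)\le\Lambda(x)\},\qquad\zeta=\lim_{k\to\infty}\inf\{t\ge0:T_*(X_t)>k\}.$$

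2. *An optimal stopping time for $U(T,x)$ exists if and only if both of the following hold:*

   (a) *$T\ge E_x[H_\kappa]$;*

   (b) *$T_*(x)=\infty$ or $T\le E_x[H_\zeta]$.*

3. *Condition (a) holds for all $T$ and all $x$ if $n=1$. If $n\ge2$, it holds for all $T$ and all $x$ outside a polar set. Condition (b) holds if $T\le T_*(x)$, and it holds for all $T$ if $T_*$ is locally bounded.*

4. *Assume (a) and (b), and let $\lambda$ be a supergradient of $u(\cdot,x)$ at $T$. If $\lambda>\ell$, then for a suitable $s\in[0,\infty]$ the stopping time*
$$\tau^*=\inf\{t\ge0:\Lambda(X_t)<\lambda\}\wedge\inf\{t>s:\Lambda(X_t)\le\lambda\}$$
*is optimal. If $\lambda=\ell$, the same holds with the first infimum replaced by $\zeta$ when $E_x[H_\zeta]<\infty$, and by $D_*(\zeta_k\wedge\rho_k)$ for a large $k$ otherwise.*

5. *We have $V(T,x)=u(T\wedge\tilde T(x),x)$. Problem (0.1) has a solution if and only if $T\ge\tilde T(x)$ or both (a) and (b) hold.*

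*Proof.* 1. If $u=U$, then $\ell=\lambda_*$ and $\hat u_\lambda=w_\lambda$. So (**C**) follows from Lemma 2.1 and Proposition 2.3.

Conversely, assume (**C**) and let $\ell<\nu<\lambda$. Then

$$u(T,y)-\lambda T\le\hat u_\nu(y)-(\lambda-\nu)T.$$

Locally in $y$, the supremum defining $\hat u_\lambda$ can thus be restricted to a compact interval. It is therefore attained, and $\hat u_\lambda$ is continuous. Where $\hat u_\lambda>f$, every maximizer is positive. By Proposition 4.2, $\hat u_\lambda$ is $\lambda$-superharmonic in $\mathbb R^n$ and $\lambda$-harmonic in $G=\{\hat u_\lambda>f\}$. This applies to every multiplier above $\ell$, including $\nu$.

Since $\hat u_\lambda\ge f$, we get $\hat u_\lambda(x)\ge J_\lambda(\tau\wedge\rho_k)$ for all $\tau\in\mathcal T$. Hence $\hat u_\lambda\ge w_\lambda$ by (1.1).

For the opposite inequality put $\theta_k=\rho_G\wedge\rho_k$. Since $\hat u_\nu\ge\hat u_\lambda$,

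$$\hat u_\lambda(x)=E[\hat u_\lambda(X_{\theta_k})-\lambda H_{\theta_k}],\qquad\hat u_\nu(x)\ge E[\hat u_\lambda(X_{\theta_k})-\nu H_{\theta_k}].$$

Subtraction gives $(\lambda-\nu)c(\theta_k)\le\hat u_\nu(x)-\hat u_\lambda(x)$, so $\rho_G\in\mathcal T$. By (**C**) we may let $k\to\infty$ in the first identity. We obtain $\hat u_\lambda(x)=J_\lambda(\rho_G)\le w_\lambda(x)$.

Thus $\hat u_\lambda=w_\lambda$ for all $\lambda>\ell$. In particular $\ell\ge\lambda_*$, and monotone limits give $\hat u_\ell=w_\ell$. As $\hat u_\lambda\equiv\infty$ for $\lambda<\ell$, concave duality yields

$$u(T,y)=\inf_{\lambda>\ell}\big(w_\lambda(y)+\lambda T\big)\ge U(T,y). \tag{5.1}$$

In view of (2.2), it remains to exclude $\ell>\lambda_*$. In that case $w_\ell$ is finite and continuous, and $I_\ell(y)\ne\emptyset$ for every $y$. By (5.1), each element of $I_\ell(y)$ also maximizes $T\mapsto u(T,y)-\ell T$. This function is nondecreasing, so it has positive maximizers. Proposition 4.2 shows that $w_\ell$ is $\ell$-harmonic in all of $\mathbb R^n$.

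By part 3 of Proposition 2.3, $D_\ell(\rho_k)$ is then $\ell$-optimal. By part 2 of that proposition, $\rho_k\le R_\ell$ for every $k$. This contradicts $R_\ell\in\mathcal T$. Hence $\ell=\lambda_*$ and $u=U$.

2. Suppose that $T_*(x)<\infty$. Then $w_*=\hat u_\ell$ is finite, continuous and $\lambda_*$-superharmonic, and it is $\lambda_*$-harmonic outside $S_*$. At a point $y\in S_*$ we have $I_*(y)=\mathbb R_+$, so part 2 of Proposition 4.2 applies there. By (P2), $w_*$ is $\lambda_*$-harmonic in all of $\mathbb R^n$.

Therefore $A\equiv0$, $\eta=\infty$ and $R_*=\zeta$. If instead $T_*(x)=\infty$, then $\Gamma(x)=\infty$. In both cases (a) and (b) together are equivalent to (3.1), and Theorem 3.1 applies.

3. The claims on (a) are Proposition 3.2. The first claim on (b) follows from $\Gamma\ge T_*$. If $T_*$ is locally bounded, then $\zeta=\infty$, and $E_x[H_\zeta]=\infty$ by (**A**).

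4. This is part 3 of Theorem 3.1 with $\eta=\infty$.

5. This follows from part 2 and Corollary 3.3. □

For classical solutions with $u_{TT}<0$, the feedback hypothesis of [2] becomes a conclusion.

**Corollary 5.2.** *Let $u$ be a solution of the DPE that satisfies (**C**). Suppose that $u$ is $\mathcal C^2$ with $u_{TT}<0$ on $(0,\infty)\times\mathbb R^n$. For $T>0$ and $x\in\mathbb R^n$ put $\lambda=u_T(T,x)$. Then $D_\lambda$ is the a.s. unique optimal stopping time for $U(T,x)$.*

*Moreover, let $m(y)$ be the root of $u_T(m(y),y)=\lambda$ for $y\notin S_\lambda$, and put $m=0$ on $S_\lambda$. Then*

$$M_t=H_{t\wedge D_\lambda}+m(X_{t\wedge D_\lambda})$$

*is a uniformly integrable martingale that solves (0.3).*

*Proof.* By Theorem 5.1, $u=U$. Strict concavity gives $\lambda>\lambda_*$ and shows that each $I_\lambda(y)$ is a single point. By Proposition 2.3, this point is $E_y[H_{D_\lambda}]$. It is positive exactly when $y\notin S_\lambda$, and so it equals $m(y)$.

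In particular, $D_\lambda$ has cost $T$ and is optimal. Any other optimal time is at least $D_\lambda$ and has the same cost, so it equals $D_\lambda$ a.s.

The Markov property gives $M_t=E[H_{D_\lambda}\,|\,\mathcal F_t]$, and $M_t>H_t$ exactly for $t<D_\lambda$. By martingale representation, $dM=\alpha\cdot dW$ with $\alpha$ locally square integrable and zero after $D_\lambda$.

By the implicit function theorem, $m$ is $\mathcal C^1$ outside $S_\lambda$, with $\nabla m(y)=-(\nabla_xu_T/u_{TT})(m(y),y)$. Computing the covariation of $m(X)$ with $W$ gives $\alpha_t=\sigma^\top\nabla m(X_t)$ for $t<D_\lambda$. This is (0.3). □

**Remark 5.3.** Theorem 5.1 of [2] is stated for Borel measurable $h$, whereas we assume continuity. For classical solutions the difference is small. If $u(\cdot,x)$ is not affine, there is a $T$ with $u_{TT}(T,x)<0$ and $u_T(T,x)\ne0$. Equation (0.2) then forces $h$ to be continuous near $x$.

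**Remark 5.4.** The value function need not be a solution in the sense of Definition 4.1; see [2, Sections 7.2 and 7.3]. Theorem 3.1 and Corollary 3.3 decide existence in such cases too, as long as the assumptions of Section 1 hold.

## 6 Examples showing that the conditions are sharp

### 6.1 An analytic solution with no optimal stopping time

Let $X$ be a planar Brownian motion and

$$\psi(y)=\frac{|y|^4}{(1+|y|^2)^2},\qquad f=-\psi,\qquad h(y)=\frac4{(1+|y|^2)^2}.$$

Condition (**A**) follows from recurrence, and $f$ is bounded. Consider $u(T,y)=-e^{-T}\psi(y)$. For $y\ne0$,

$$hu_T-\tfrac12\Delta u+\frac{|\nabla u_T|^2}{2u_{TT}}=e^{-T}\psi\,\big(h+\tfrac12\Delta\log\psi\big)=0.$$

At $y=0$ all derivatives of $u$ up to order two vanish. So $u$ is a bounded, real analytic, classical solution, and $u=U$ by Theorem 5.1.

Here $\Lambda=\psi$. For $x\ne0$, it is optimal to stop as soon as $\psi(X_t)\le e^{-T}\psi(x)$. For $x=0$, the process never returns to $\{\Lambda\le0\}=\{0\}$, so $\gamma(0)=\infty$. No optimal stopping time for $U(T,0)$ exists for any $T>0$.

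### 6.2 The exceptional set can contain any compact polar set

Let $X$ be a Brownian motion in $\mathbb R^n$, $n\ge2$, and $h=1$. Let $K$ be a compact polar set, and choose $k$ with $K\subset B_k$. Take a smooth $\psi\ge0$ with zero set $K\cup\partial B_k$. Take also a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $\bar B_k$. The payoff

$$f(y)=\chi(y)\big(|y|^2-\psi(y)\big)$$

is smooth and compactly supported. It satisfies $f(y)\le|y|^2$, with equality exactly on $K\cup\partial B_k$.

Fix $x\in K$ and put $T_0=(k^2-|x|^2)/n$. By Wald's identity, $J(\tau)\le|x|^2+n\,c(\tau)$ for $\tau\in\mathcal T$, with equality if and only if $X_\tau\in K\cup\partial B_k$ a.s. Equality holds for $\tau=0$ and for $\tau=\rho_k$. Lemma 1.1 therefore gives

$$U(T,x)=V(T,x)=|x|^2+nT,\qquad0\le T\le T_0.$$

For $0<T<T_0$, an optimal time for either problem would have cost $T$, be a.s. positive, and stop in $K\cup\partial B_k$. Since $K$ is polar, it would be at least $\rho_k$, which has cost $T_0>T$. So neither problem has a solution for these budgets, and $\gamma(x)=T_0$. A coin toss at time zero between $0$ and $\rho_k$ would attain the value.

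### 6.3 The upper bound can be finite and positive

Let $X$ be a one-dimensional Brownian motion, $h=1$ and $f(y)=-\min\{1,\big||y|-1\big|\}$. Then $\lambda_*=0$. Exit times of long intervals with one endpoint at $1$ or $-1$ show that $w_*\equiv0$. Hence $S_*=\{-1,1\}$ and $A\equiv0$.

We have $T_*(y)=1-y^2$ for $|y|\le1$ and $T_*(y)=\infty$ otherwise. Starting from $0$, the time $\zeta$ is the exit time of $[-1,1]$, so $\Gamma(0)=1$. By Theorem 3.1, an optimal stopping time for $U(T,0)$ exists if and only if $T\le1$.

### 6.4 Condition (C) cannot be replaced by growth and moment bounds

Let $X$ be a one-dimensional Brownian motion, $f=0$ and $h(y)=e^{-y}/2$, so that $U=0$. Consider

$$u(T,y)=\log(1+Te^y).$$

With $z=T+e^{-y}$ we have

$$u_T=\frac1z,\qquad u_{TT}=-\frac1{z^2},\qquad u_{Ty}=\frac{e^{-y}}{z^2},\qquad u_{yy}=\frac{e^{-y}}z-\frac{e^{-2y}}{z^2}.$$

So $u$ is a classical solution of (0.2), and $0\le u\le T+|y|$. The function $q(y)=y+e^{-y}$ satisfies $q(y)\ge|y|$ and $\mathcal Lq=h$. Hence $E|X_\tau|\le q(x)+c(\tau)<\infty$ for all $\tau\in\mathcal T$. The feedback control is $e^{-X_t}$, which is locally square integrable, so (0.3) is solvable.

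Nevertheless $u\ne U$, and by Theorem 5.1 condition (**C**) fails. The example meets the hypotheses of part 2 of Theorem 5.1 in the preprint version of [2], with $p=1$. The passage to the limit in that proof therefore needs an additional uniform integrability assumption.
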